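# Latent Set Prediction with Neural Networks: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent set prediction (LSP) matches the outputs of a predictor to encoded targets and copies the task gradient to the encoder. Its known convergence theorem treats the latent vectors as free variables, which excludes neural networks. We prove linear convergence for networks with unequal, varying tangent kernels, provided that rematching never increases the latent loss. The condition is an explicit inequality between the kernel bounds, and it is sharp: when it is strictly reversed, even linear networks can switch assignments forever at arbitrarily small step sizes. We also determine how much inexactness the original, unsquared matching cost tolerates. For $N$ elements, the answer is a relative error of order $N^{-1/2}$. This second result contains the original theorem, improves its rate, and covers gradient rejection with every positive threshold.

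## 1 Introduction

A model that predicts a set must pair its outputs with the targets before a loss can be computed. Preechakul et al. [1] proposed to do this in a learned latent space. An encoder turns each target into a guiding vector, and the Hungarian algorithm pairs predictions with guiding vectors. The pairing may **switch** during training, and a switch can raise the task loss. Their remedy is **gradient cloning** (GC), which applies the task gradient to both members of a pair.

The main theorem of [1] (Theorems 4.1 and E.4 there) gives linear convergence for smooth losses with the Polyak-Łojasiewicz property. It assumes that each latent vector moves by exactly its own gradient step. The two copies of the task gradient then cancel, and the gaps within pairs shrink geometrically. The authors note in their Section 6 that networks do not satisfy this assumption, and they leave the general case without a guarantee.

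Does LSP converge when the gradients pass through two different networks? The copies no longer cancel, so the task gradient keeps opening new gaps. We show that the answer depends on the relative speed of the networks and on the matching cost. We make three contributions.

1. We prove linear convergence through networks under an explicit condition on their kernels, for any matching rule that does not increase the latent loss (Theorem 4.1). This covers wide, randomly initialized two-layer networks (Corollary 4.2).
2. We show that the condition is sharp, including its constant (Theorem 5.1).
3. For the matching cost of [1], we show that the tolerable response error has order exactly $N^{-1/2}$ (Theorems 4.3 and 5.2). The positive result includes gradient rejection with any threshold $d>0$, while $d=0$ can fail (Proposition 5.3).

## 2 Related works

**Set prediction.** Training through an optimal assignment is standard in source separation [2] and object detection [3]. Sun et al. [4] analyze one-to-one assignment for a perceptron, and Tanguy [5] analyzes networks trained with sliced Wasserstein losses. In LSP, the assignment does not minimize the task loss, and the encoder receives a gradient evaluated at another network's output. The closest result to ours is the theorem of [1], of which we know no later improvement.

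**Copied gradients and envelopes.** Vector-quantized networks also combine a copied gradient with a quadratic attraction [6]. Huh et al. [7] study the resulting lag and gradient error. Our potential is built from the upper version of the Moreau envelope [8]. Such envelopes have been used for weakly convex optimization [9] and in the study of straight-through training [10].

**Wide networks.** We use the tangent kernel viewpoint [11] and the standard argument that a linearly decreasing loss confines the parameters to a ball [12, 13]. Lemma A.2 is a bound of the type obtained by Strang for Jordan products [14]. We include its proof.

## 3 Latent Set Prediction (LSP)

### 3.1 Notations

Let $l_i:\mathbb R^C\to\mathbb R$ be the task loss of target $i\in\{1,\dots,N\}$. As in the analysis of [1], the decoder is a fixed part of $l_i$. The **excess task loss** is
$$f(z)=\sum_i\big(l_i(z_i)-\min l_i\big).$$
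The **predictor** outputs $s=S(\theta)$ and the **encoder** outputs guiding vectors $g=G(\phi)$, both in $(\mathbb R^C)^N$. Their parameters are disjoint. Norms are Euclidean for vectors and spectral for matrices.

An assignment $\pi$ belongs to a fixed nonempty family of permutations. For one set, this is the family of all permutations. For a training set, it consists of those that preserve each example. We write
$$z=s_\pi=(s_{\pi(i)})_i,\qquad e=z-g,\qquad v=\nabla f(z).$$
The latent loss strengths are $\beta\ge0$ and $\gamma>0$, and $\Gamma=\beta+\gamma$.

### 3.2 Method

Step $t$ begins by choosing $\pi_t$ from $(s^t,g^t)$. In [1], it minimizes the **Euclidean cost** $\sum_i\|e_i\|$. We also consider the **squared cost** $\|e\|^2$, which is proportional to the latent loss. More generally, a rule is **monotone** if
$$\|s^{t+1}_{\pi_{t+1}}-g^{t+1}\|\le\|s^{t+1}_{\pi_t}-g^{t+1}\|.$$
Minimizing the squared cost is monotone. So is computing the Euclidean assignment and accepting it only when the latent loss does not increase.

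GC then backpropagates the signals
$$p=v+\beta e,\qquad q=v-\gamma e$$
with step size $\eta$:
$$\theta^+=\theta-\eta\,DS_\pi(\theta)^\top p,\qquad \phi^+=\phi-\eta\,DG(\phi)^\top q.\tag{1}$$
When $S$ and $G$ are identity maps, this is equation (11) of [1].

**Gradient cloning with rejection** (GCR) has a threshold $d$ and modifies each pair with $\Gamma\|e_i\|>d\|v_i\|$. The projection of $v_i$ onto the span of $e_i$ is subtracted from $p_i$ if $\langle v_i,e_i\rangle<0$, and from $q_i$ if $\langle v_i,e_i\rangle>0$. By convention, $d=\infty$ is GC.

## 4 Convergence analysis

We keep the loss assumption of [1] and replace its assumption of exact updates.

1. Each $l_i$ attains its minimum, has an $L$-Lipschitz gradient, and satisfies the **Polyak-Łojasiewicz** (PL) condition $\|\nabla l_i\|^2\ge2\mu(l_i-\min l_i)$, where $0<\mu\le L$.
2. On the closed balls of radius $R$ about $\theta^0$ and $\phi^0$, the Jacobians are $M$-Lipschitz and the **kernels** satisfy
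$$a_-I\preceq DS\,DS^\top\preceq a_+I,\qquad b_-I\preceq DG\,DG^\top\preceq b_+I,$$
with $a_-,b_->0$.

The proofs for this section are in Appendix A.

### 4.1 Training dynamics through the networks

Put $A=DS_\pi DS_\pi^\top$ and $B=DG\,DG^\top$. To first order, (1) moves $z$ by $-\eta Ap$ and $g$ by $-\eta Bq$. The gap therefore changes by
$$-\eta(\beta A+\gamma B)e-\eta(A-B)v.$$
The last term is absent in [1], where $A=B=I$. It prevents us from bounding the gap independently of the task loss. The matrix $A$ can also jump at a switch, since its rows and columns are permuted.

### 4.2 Impact of a switch

We control both losses with one potential. For $\gamma>L$, define
$$\Phi(g)=\max_x\Big\{f(x)-\frac\gamma2\|x-g\|^2\Big\},\qquad V(z,g)=\Phi(g)+\frac\gamma2\|z-g\|^2.\tag{2}$$
Taking $x=z$ shows that $V\ge f(z)$. The assignment enters $V$ only through the latent loss. Hence a monotone switch cannot increase $V$, even when it increases the task loss.

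### 4.3 Convergence of LSP

It remains to decide when a gradient step decreases $V$. For $\gamma>L$, let $\bar b=(b_-+b_+)/2$ and
$$\Theta=\begin{cases}\dfrac{b_-}{\gamma+L},&\text{if }\gamma b_-\ge L\bar b,\\[3mm]\dfrac{\gamma^2b_-b_+-L^2\bar b^2}{2\gamma\bar b(\gamma^2-L^2)},&\text{otherwise.}\end{cases}$$
Our **threshold condition** is
$$\gamma>L\qquad\text{and}\qquad a_+<4\Gamma\Theta.\tag{3}$$
In the first case, it reads $a_+/b_-<4(\beta+\gamma)/(\gamma+L)$. For $\beta=0$ and large $\gamma$, the predictor may thus be up to four times as fast as the encoder.

The theorem uses the constants
$$\lambda=\frac\gamma2\min\Big\{\frac{a_-}\Gamma,\ \Theta-\frac{a_+}{4\Gamma}\Big\},\qquad \frac1{\bar\mu}=\frac1\mu+\frac1{\gamma-L},\qquad\Lambda=\max\{a_+,b_+\},$$
$$V_*=f(z^0)+\frac{\|q^0\|^2}{2(\gamma-L)},\qquad Q_*=\Gamma\sqrt{8V_*/\gamma},\qquad R_*=\frac1\lambda\sqrt{8\Lambda V_*/\bar\mu}.$$

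**Theorem 4.1.** *Suppose that (3) and Assumptions 1 and 2 hold, with $R\ge2R_*$. Run GC with a monotone assignment rule and*
$$0<\eta\le\frac{\lambda(\gamma-L)}{2\gamma\Lambda(MQ_*+\gamma\Lambda)}.$$
*Then, for all $t\ge0$,*
$$\max\Big\{f(z^t),\ \frac\gamma2\|e^t\|^2\Big\}\le(1-\eta\lambda\bar\mu)^t\,V_*.$$
*The parameters converge along a path of length at most $R_*$. If no two losses $l_i$ share a minimizer, only finitely many switches occur.*

For linear networks of full row rank, $M=0$ and $R=\infty$, so every initialization is covered.

For a nonlinear example, consider the two-layer network
$$x\mapsto\frac{c}{\sqrt m}\sum_{r=1}^m u_r\tanh\langle\theta_r,x\rangle.$$
The $u_r\in\{\pm1\}^C$ are uniform and fixed. The $\theta_r$ are trained from a standard Gaussian initialization, and all draws are independent. The predictor is such a network with $c=1$, evaluated at $N$ unit vectors that represent input-slot pairs. The encoder is another, with scale $c>0$, evaluated at $N$ unit vectors that represent input-target pairs. Within each list, no two vectors are parallel.

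**Corollary 4.2.** *Both expected initial kernels are positive definite. Suppose Assumption 1 holds and their extreme eigenvalues satisfy (3). For every $\delta>0$ there are $m_0,\eta_0,\kappa>0$ with the following property. If $m\ge m_0$ and $0<\eta\le\eta_0$, then with probability at least $1-\delta$, GC with a monotone rule satisfies $f(z^t)=O((1-\kappa\eta)^t)$.*

The hypothesis (3) can always be met by tuning. Indeed, $\Theta>0$ whenever $\gamma>L\bar b/\sqrt{b_-b_+}$, and $\Theta$ is then proportional to $c^2$.

### 4.4 Convergence with the Euclidean cost and rejection

We now allow the original matching cost, every $\gamma>0$, and rejection. Call the updates **$\epsilon$-accurate** if, at every step and before rematching,
$$\|s^+_\pi-z+\eta p\|\le\epsilon\eta\|p\|,\qquad\|g^+-g+\eta q\|\le\epsilon\eta\|q\|.$$
The assumption of [1] is $\epsilon=0$. Linear networks are $\epsilon$-accurate if their kernels are within $\epsilon$ of $I$.

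Put $E=\sum_i\|e_i\|$ and $\nu=\sqrt N$ for the Euclidean cost. Put $E=\|e\|$ and $\nu=1$ for the squared cost. Let
$$\sigma=1-L\eta/2,\qquad J=L+\Gamma(1+1/d).$$

**Theorem 4.3.** *Suppose Assumption 1 holds. Run GCR with either cost and any $d\in(0,\infty]$, where $0<\eta<2/L$ and $\eta\Gamma(2+1/d)\le2$. If the updates are $\epsilon$-accurate with*
$$\epsilon\le\frac{\sigma\Gamma}{80J\nu},$$
*then*
$$f(z^t)\le2\Big(1-\eta\min\Big\{\frac{3\mu\sigma}2,\frac\Gamma4\Big\}\Big)^t\Big(f(g^0)+\frac{96J^2}{\sigma\Gamma}E_0^2\Big).$$
*If $\epsilon=0$, then moreover*
$$f(z^t)=O\Big(\max\{1-2\mu\eta\sigma,\ (1-\eta\Gamma)^2\}^t\Big),$$
*with an extra factor $t^2$ when the two entries are equal. Both bounds also hold for the loss measured just before rematching.*

For $\epsilon=\beta=0$ and $d=\infty$, Theorem E.4 of [1] gives the rate $\max\{\delta,(1-\eta\gamma)^2\}$ with a constant $\delta\ge1-\frac43\mu\eta\sigma$. Theorem 4.3 replaces this $\delta$ by $1-2\mu\eta\sigma$, the usual PL bound for gradient descent without switches.

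The treatment of rejection in [1, Appendix E.5] requires $d>1/\eta$, which excludes the default $d=10^{-3}$ at small step sizes. Here every $d>0$ is covered once $\eta$ is small enough.

## 5 Counterexamples

We say that a problem **cycles** if, for every sufficiently small $\eta$, some initialization gives an orbit of period two with these properties:

- The optimal assignment is unique and switches at every step.
- The excess task loss stays above a positive constant independent of $\eta$.

All examples use a single set. The two theorems are proved in Appendix B.

### 5.1 Beyond the threshold

**Theorem 5.1.** *Fix $L,\gamma,a_+>0$, $\beta\ge0$ and $0<b_-\le b_+$. Suppose that $\gamma<L$, or that $\gamma>L$ and $a_+>4\Gamma\Theta$. Then there are losses on $\mathbb R^5$ and linear networks, satisfying Assumptions 1 and 2 for some $N$ and $\mu,a_->0$, on which GC cycles under both costs.*

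Apart from equality cases, (3) is therefore the exact condition on $(L,\beta,\gamma,a_+,b_-,b_+)$ for a guarantee such as Theorem 4.1.

### 5.2 The Euclidean cost

**Theorem 5.2.** *Let $\beta=0$, $\gamma>0$, and let $N\ge5$ be odd. There are points $y_i\in\mathbb R^2$ and a linear encoder with kernel $B$, $\|B-I\|=2/\sqrt N$, with the following property. For every sufficiently small $\mu>0$, GC with the Euclidean cost, the identity predictor and $l_i(z)=\frac\mu2\|z-y_i\|^2$ cycles.*

Thus the order $N^{-1/2}$ in Theorem 4.3 is optimal. For $N\ge9$ and $L=\mu<\gamma/3$, the same problem satisfies (3). Squaring the matching cost then gives convergence from every initialization. In particular, Theorem 4.1 is false for the unmodified Euclidean rule.

### 5.3 Rejection with threshold zero

**Proposition 5.3.** *Let $\beta=0$ and $0<\eta<\min\{1,1/\gamma\}$. GCR with $d=0$ can fail to minimize the task loss under either cost, even with exact updates and squared losses.*

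*Proof.* On $\mathbb R$, take $l_1(z)=\frac12(z-1)^2$ and $l_2(z)=\frac12(z+1)^2$. Let the predictions be $\pm x$ with $x=\eta/(2-\eta)$, and let $g=(-h,h)$ with $0<h<x$.

The unique optimal assignment gives $z=(-x,x)$. Both products $v_ie_i$ are positive, so $p=v$ and $q=-\gamma e$. Since $\eta(1+x)=2x$, the predictions exchange places. Meanwhile $h$ becomes $h+\eta\gamma(x-h)\in(0,x)$. By induction, $f(z^t)=(1+x)^2$ for all $t$. $\square$

## 6 Limitation

Like [1], we analyze full-batch gradient descent with a fixed decoder. Theorem 4.1 does not cover shared backbones or singular kernels. Rejection is covered only for nearly exact updates. The counterexamples concern worst-case problems and initializations, and they do not show that cycling is typical. We do not settle the equality cases of (3).

## 7 Conclusion

The convergence of LSP extends to neural networks when the assignment respects the latent loss and the encoder is fast enough. Condition (3) gives the exact worst-case meaning of "fast enough". With the original Euclidean cost, the tolerable inexactness instead shrinks as $N^{-1/2}$. These results give a reason to square the matching cost and to scale the encoder separately from the predictor.

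# Appendix

## A Proof of convergence

### A.1 Recall of the setup

Under Assumption 1, $f\ge0$ is $L$-smooth and
$$2\mu f\le\|\nabla f\|^2\le2Lf.\tag{4}$$
The upper bound follows by evaluating $f$ after a gradient step of size $1/L$. Inserting it into the smoothness inequality gives
$$\sqrt{f(x')}\le\sqrt{f(x)}+\sqrt{L/2}\,\|x'-x\|.\tag{5}$$
For GC, we put $Q^2=\|p\|^2+\|q\|^2$ and use the identities
$$\Gamma e=p-q,\qquad\Gamma v=\gamma p+\beta q.\tag{6}$$

### A.2 Decay of the potential

Throughout this subsection, $\gamma>L$ and $c_\gamma=2\gamma/(\gamma-L)$.

**Lemma A.1.** *The potential (2) has the following properties.*

1. *$\nabla V=\gamma(e,w)$ for a vector $w$ with $\|q-\gamma w\|\le L\|w\|$.*
2. *$\|\nabla V\|\le c_\gamma Q$, and $\nabla V$ is $\gamma c_\gamma$-Lipschitz.*
3. *$V\ge f(g)+\frac\gamma2\|e\|^2$, and $\frac{\|q\|^2}{2(\gamma+L)}\le V-f(z)\le\frac{\|q\|^2}{2(\gamma-L)}$.*
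4. *$2\bar\mu V\le Q^2\le8\Gamma^2V/\gamma$.*

*Proof.* The function $\psi(x)=\frac\gamma2\|x-g\|^2-f(x)$ is $(\gamma-L)$-strongly convex and $(\gamma+L)$-smooth. Its unique minimizer $\hat z$ satisfies $\nabla f(\hat z)=\gamma(\hat z-g)$. This equation shows that $\hat z$ is $\gamma/(\gamma-L)$-Lipschitz in $g$.

Up to a quadratic term and a scaling, $\Phi$ is the conjugate of a strongly convex function. It is therefore differentiable, with $\nabla\Phi(g)=\gamma(\hat z-g)=\nabla f(\hat z)$.

(1) Take $w=\hat z-z$. Then $\nabla V=\gamma(e,w)$ and $q-\gamma w=\nabla f(z)-\nabla f(\hat z)$.

(2) We have $\gamma\|e\|\le\sqrt2Q$ by (6), and $\|w\|\le Q/(\gamma-L)$ by part 1. These give the norm bound. The Lipschitz constant is at most $2\gamma+\gamma L/(\gamma-L)\le\gamma c_\gamma$.

(3) The first bound is $\Phi(g)\ge f(g)$. For the others, note that $V-f(z)=\psi(z)-\min\psi$ and $\nabla\psi(z)=-q$. Now apply smoothness and strong convexity.

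(4) By (6), $\|v\|\le Q$. Part 3 and (4) then give $V\le Q^2/(2\bar\mu)$. They also give $\|v\|^2+\|q\|^2\le4\gamma V$. Since $\gamma p=\Gamma v-\beta q$,
$$Q^2\le\frac{\Gamma^2+\beta^2+\gamma^2}{\gamma^2}\big(\|v\|^2+\|q\|^2\big)\le\frac{8\Gamma^2}\gamma V.\qquad\square$$

The next lemma identifies $\Theta$.

**Lemma A.2.** *If $\|q-\gamma w\|\le L\|w\|$ and $b_-I\preceq B\preceq b_+I$, then*
$$\langle w,Bq\rangle\ge\Theta\|q\|^2.$$
*Equality is attained in $\mathbb R^2$ with $q=(\gamma I-H)w\ne0$, where $H$ is symmetric and invertible and $\|H\|=L$.*

*Proof.* We may assume $\|q\|=1$. Then $x=\|w\|$ lies in $[1/(\gamma+L),1/(\gamma-L)]$. Put $b'=(b_+-b_-)/2$, so that $\|B-\bar bI\|\le b'$. Squaring the hypothesis gives
$$\langle w,Bq\rangle\ge\bar b\langle w,q\rangle-b'x\ge\bar b\,\frac{1+(\gamma^2-L^2)x^2}{2\gamma}-b'x.$$
The vertex of this quadratic is $\gamma b'/(\bar b(\gamma^2-L^2))<1/(\gamma-L)$. It is at most $1/(\gamma+L)$ exactly when $\gamma b_-\ge L\bar b$. Evaluating at the left endpoint in that case, and at the vertex otherwise, gives $\Theta$.

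For equality, take the minimizing $x$. Since $|1-\gamma x|\le Lx\le1+\gamma x$, there are planar vectors with $\|q\|=1$, $\|w\|=x$ and $\|q-\gamma w\|=Lx$. Let $H/L$ be a reflection taking $Lw$ to $\gamma w-q$. Let $B=\bar bI-b'W$, where $W$ is a reflection taking $q$ to $w/x$. Both inequalities above become equalities. $\square$

**Lemma A.3.** *Suppose (3) holds, $a_-I\preceq A\preceq a_+I$ and $b_-I\preceq B\preceq b_+I$. Then*
$$\langle\nabla V,(Ap,Bq)\rangle\ge\lambda Q^2.$$

*Proof.* Write $\|x\|_A^2=\langle x,Ax\rangle$. Completing the square in $\Gamma e=p-q$ gives
$$\Gamma\langle e,Ap\rangle=\|p-q/2\|_A^2-\tfrac14\|q\|_A^2.\tag{7}$$
By Lemmas A.1 and A.2,
$$\gamma\langle e,Ap\rangle+\gamma\langle w,Bq\rangle\ge\frac{\gamma a_-}\Gamma\|p-q/2\|^2+\gamma\Big(\Theta-\frac{a_+}{4\Gamma}\Big)\|q\|^2.$$
The claim follows from $Q^2\le2(\|p-q/2\|^2+\|q\|^2)$. $\square$

### A.3 Convergence of the task loss

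*Proof of Theorem 4.1.* Write $V_t=V(z^t,g^t)$. We prove by induction that $V_t\le V_*$ and that the parameter path up to time $t$ has length at most
$$\frac{\sqrt{8\Lambda/\bar\mu}}\lambda\big(\sqrt{V_0}-\sqrt{V_t}\big)\le R_*.$$
For $t=0$, this follows from Lemma A.1(3).

Assume it at time $t$. Then $Q_t\le Q_*$, and the next parameter step has length at most $\eta\sqrt\Lambda Q_t$. The bounds $\eta\le\lambda/(\gamma\Lambda^2)$ and $\lambda\le\gamma\Lambda/(2\Gamma)$ give $\eta\lambda\Gamma\le1$. Since $\bar\mu\le\gamma$, the step has length at most $R_*$. It therefore stays in the balls of Assumption 2.

Keep $\pi_t$ fixed. The pair $(z,g)$ moves by at most $\eta\Lambda Q_t$. By Taylor's theorem, its displacement differs from $-\eta(Ap,Bq)$ by at most $\frac M2\eta^2\Lambda Q_t^2$. The matrix $A$ has the same spectrum as $DS\,DS^\top$, so Lemma A.3 applies. Rematching cannot increase $V$. With Lemma A.1(2), we obtain
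$$V_{t+1}\le V_t-\eta\lambda Q_t^2+\frac{c_\gamma\Lambda\eta^2}2(MQ_*+\gamma\Lambda)Q_t^2\le V_t-\frac{\eta\lambda}2Q_t^2.\tag{8}$$
Now use $Q_t\ge\sqrt{2\bar\mu V_t}$ and $V_t-V_{t+1}\le2\sqrt{V_t}(\sqrt{V_t}-\sqrt{V_{t+1}})$. They give
$$\eta\sqrt\Lambda Q_t\le\frac{\sqrt{8\Lambda/\bar\mu}}\lambda\big(\sqrt{V_t}-\sqrt{V_{t+1}}\big).$$
This also holds if $V_t=0$, since then $Q_t=0$. The induction is complete, and the parameters converge.

By (8) and Lemma A.1(4), $V_{t+1}\le(1-\eta\lambda\bar\mu)V_t$. Lemma A.1(3) gives the stated bound and also $f(g^t)\to0$.

If no two losses share a minimizer, the limits $g_i^\infty$ are distinct. Any assignment used infinitely often satisfies $s^\infty_\pi=g^\infty$, and only one permutation can do so. $\square$

### A.4 Wide networks

*Proof of Corollary 4.2.* For inputs $x_1,\dots,x_N$ and scale $c$, the expected kernel is $c^2\bar K\otimes I_C$, where
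$$\bar K_{jk}=\mathbb E_\omega\big[\tanh'\langle\omega,x_j\rangle\,\tanh'\langle\omega,x_k\rangle\big]\langle x_j,x_k\rangle$$
and $\omega$ is standard Gaussian. A null vector $n$ of $\bar K$ satisfies $\sum_jn_j\tanh'\langle\omega,x_j\rangle\,x_j=0$ for every $\omega$. Choose $\omega$ with distinct values $|\langle\omega,x_j\rangle|$, and scale it to infinity. The terms have distinct exponential rates, so $n=0$. Hence $\bar K\succ0$.

By continuity of $\Theta$, we can slightly enlarge both spectral intervals while preserving (3). By the law of large numbers, the initial kernels converge in probability to their expectations.

The random signs give $\mathbb E\|s^0\|^2\le NC$ and $\mathbb E\|g^0\|^2\le c^2NC$. By Markov's inequality, with probability at least $1-\delta/2$, the numbers $V_*,Q_*,R_*$ are bounded independently of $m$.

Since $|\tanh''|\le1$, a Frobenius norm bound gives $M\le\max\{1,c\}\sqrt{NC/m}$. On balls of radius $2R_*$, the singular values of the Jacobians therefore change by at most $2MR_*=O(m^{-1/2})$. For large $m$, Assumption 2 holds with the enlarged intervals, with total probability at least $1-\delta$. Theorem 4.1 then applies with constants independent of $m$. $\square$

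### A.5 Impact of inexact updates and rejection

*Proof of Theorem 4.3.* For a pair on which rejection is active,
$$p_i-q_i=\Big(\Gamma+\frac{|\langle v_i,e_i\rangle|}{\|e_i\|^2}\Big)e_i,\qquad\|v_i\|<\frac\Gamma d\|e_i\|.$$
So for every pair, $p_i-q_i=\Gamma k_ie_i$ with $1\le k_i\le1+1/d$. The step size condition gives
$$\|e_i-\eta(p_i-q_i)\|\le(1-\eta\Gamma)\|e_i\|.\tag{9}$$
Put $n=\nabla f(g)$, $x=\|n\|$ and $\tau=\nu\epsilon$. For either cost, $E$ is a norm of $e$ with $\|e\|\le E\le\nu\|e\|$. Smoothness and the bound on the rejected components give
$$\|p-n\|\le JE,\qquad\|q-n\|\le JE.\tag{10}$$

*The gap.* Rematching cannot increase $E$. By (9), (10) and $4\tau J\le\Gamma$,
$$E^+\le(1-\eta\Gamma)E+2\eta\tau(x+JE)\le(1-\eta\Gamma/2)E+2\eta\tau x.$$
Convexity of the square yields
$$(E^+)^2\le(1-\eta\Gamma/2)E^2+8\eta\tau^2x^2/\Gamma.\tag{11}$$

*The loss at the guiding vectors.* Write $g^+=g-\eta(n+r)$. By (10), $\|r\|\le\epsilon x+2JE$. Smoothness and $0<L\eta<2$ give
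$$\begin{aligned}f(g^+)&\le f(g)-\eta\sigma x^2+\eta x\|r\|+\eta\|r\|^2\\&\le f(g)-\tfrac78\eta\sigma x^2+\tfrac{3\eta}\sigma\|r\|^2\\&\le f(g)-\eta\Big(\frac{7\sigma}8-\frac{6\epsilon^2}\sigma\Big)x^2+\frac{24\eta J^2}\sigma E^2.\end{aligned}\tag{12}$$

*Combination.* Let $U=f(g)+cE^2$ with $c=96J^2/(\sigma\Gamma)$. The bound on $\epsilon$ implies
$$\frac{6\epsilon^2}\sigma+\frac{8c\tau^2}\Gamma\le\frac{774}{6400}\sigma<\frac\sigma8.$$
Adding $c$ times (11) to (12), and using (4), we get
$$U^+\le U-\frac34\eta\sigma x^2-\frac{\eta\Gamma}4cE^2\le\Big(1-\eta\min\Big\{\frac{3\mu\sigma}2,\frac\Gamma4\Big\}\Big)U.$$
By (5), $f(z)\le2f(g)+LE^2\le2U$. This proves the first bound.

*Exact updates.* Let $\epsilon=0$, $\omega=1-\eta\Gamma$ and $\rho=1-2\mu\eta\sigma$. Then $E_t\le\omega^tE_0$ by (9), while smoothness and (4) give $f(g-\eta n)\le\rho f(g)$. By (5) and (10),
$$\sqrt{f(g^{t+1})}\le\sqrt\rho\sqrt{f(g^t)}+\sqrt{L/2}\,\eta JE_0\omega^t.$$
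Iterating and applying (5) once more gives
$$\sqrt{f(z^t)}\le\rho^{t/2}\sqrt{f(g^0)}+\sqrt{L/2}\,E_0\Big(\omega^t+\eta J\sum_{k<t}\rho^{(t-1-k)/2}\omega^k\Big).$$
This is the second bound. Every estimate on $E^+$ already holds before rematching, which proves the last assertion. $\square$

## B Proof of sharpness

Any constant positive definite kernel $K$ is realized by the linear network $\theta\mapsto K^{1/2}\theta$. We may therefore work directly with the outputs.

### B.1 A criterion for cycling

**Lemma B.1.** *Let $\mathcal R$ be an orthogonal involution of a Euclidean space, let $K$ be a linear map commuting with it, and let $\mathcal RX_*=X_*$. Near $X_*$, let $F_+$ be a smooth vector field and $D$ a smooth function with $D\circ\mathcal R=-D$. Put $F_-=\mathcal RF_+\mathcal R$. Suppose that:*

1. *The restriction of $\bar F=(F_++F_-)/2$ to the fixed space of $\mathcal R$ vanishes at $X_*$ and has an invertible derivative there.*
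2. *$\langle\nabla D(X_*),KF_+(X_*)\rangle>0$.*

*Consider the iteration $X\mapsto X-\eta KF_\pm(X)$, where the sign is that of $D(X)$. For all small $\eta>0$, it has an orbit $\{X_\eta,\mathcal RX_\eta\}$ with $D(X_\eta)>0$ and $X_\eta=X_*+O(\eta)$.*

*Proof.* Let $\Pi_\pm=(I\pm\mathcal R)/2$, and consider the equations
$$\Pi_+F_+(X)=0,\qquad2\Pi_-X=\eta K\Pi_-F_+(X).$$
On the fixed space, $\Pi_+F_+=\bar F$. So at $\eta=0$, the point $X_*$ is a solution with a block triangular, invertible Jacobian. The implicit function theorem gives a solution $X_\eta=X_*+O(\eta)$. It satisfies $X_\eta-\eta KF_+(X_\eta)=\mathcal RX_\eta$. Hence
$$2D(X_\eta)=D(X_\eta)-D(\mathcal RX_\eta)=\eta\langle\nabla D(X_*),KF_+(X_*)\rangle+O(\eta^2)>0.$$
The iteration maps $X_\eta$ to $\mathcal RX_\eta$, and by symmetry it maps $\mathcal RX_\eta$ back. $\square$

In both constructions, indices are taken modulo $N$. The competing assignments are $\pi_+(j)=j$ and $\pi_-(j)=j+1$.

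### B.2 Proof of Theorem 5.1

**Step 1: the kernels.** There are a nonzero $w\in\mathbb R^2$ and symmetric $2\times2$ matrices $H,B$, with $H$ invertible, $\|H\|<L$ and $b_-I\preceq B\preceq b_+I$, such that $\xi=(\gamma-H)w$ satisfies
$$\langle w,B\xi\rangle<\frac{a_+}{4\Gamma}\|\xi\|^2.\tag{13}$$
If $\gamma>L$, take the equality case of Lemma A.2 and shrink $H$ slightly. If $\gamma<L$, take $H=\frac{\gamma+L}2I$ and $B=b_-I$.

For $k_*>0$, let $n=(w,k_*)$ and $\tilde\xi=(\xi,0)$ in $\mathbb R^3$. Let $A$ be $a_+$ times the orthogonal projection onto $(\Gamma n-\tilde\xi/2)^\perp$. By (7),
$$\langle n,A(\Gamma n-\tilde\xi)\rangle=-\frac{\|\tilde\xi\|_A^2}{4\Gamma}\longrightarrow-\frac{a_+\|\xi\|^2}{4\Gamma}\qquad(k_*\to\infty).$$
Fix $k_*$ large, and then replace the zero eigenvalue of $A$ by a small $a_->0$. By (13), we can ensure that
$$\langle n,A(\Gamma n-\tilde\xi)\rangle+\langle w,B\xi\rangle<0.\tag{14}$$

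**Step 2: a ring of targets.** Let $N$ be large and even, let $\alpha$ be the angle $180^\circ/N$, and put $\zeta=\cos\alpha+\mathrm i\sin\alpha$. Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$. The isometry $T(x,u)=(\zeta^2x,-u)$ satisfies $T^N=I$. Define the real vectors
$$x_*=\frac w{\sin\alpha},\qquad h_*=x_*\cos\alpha+\frac{\tan\alpha}\Gamma(H+\beta)w,\qquad y=\gamma h_*+(H-\gamma)x_*\cos\alpha.$$
We take $l_j=l\circ T^{-j}$. Step 4 constructs $l$ so that, for some $\tau>0$,
$$\nabla l(x,u)=(Hx-y,\ \tau u-\gamma k_*)\quad\text{near }(\zeta^{\pm1}x_*,0).\tag{15}$$
Consider the configurations
$$s_j=T^j(\zeta^{-1}x,u),\qquad g_j=T^j(h,k).$$
Up to the factor $\sqrt N$, the coordinates $X=(x,u,h,k)$ on this subspace are isometric. Let the predictor kernel act as $A$ on $(\operatorname{Im}x,u)$, and as $a_+I$ on the full orthogonal complement. Let the encoder kernel act as $B$ on $\operatorname{Im}h$, and as $b_+I$ on the full orthogonal complement. Write $K$ for their joint action on $X$.

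Under $\pi_\pm$, target $j$ receives the prediction $T^jz_\pm$, where $z_\pm=(\zeta^{\mp1}x,\pm u)$. Near $X_*=(x_*,0,h_*,k_*)$, GC preserves the subspace and reads $X\mapsto X-\eta KF_\pm(X)$, with
$$F_\pm(X)=\begin{pmatrix}(H+\beta)x-\zeta^{\pm1}(y+\beta h)\\(\tau+\beta)u\mp(\gamma k_*+\beta k)\\(H-\gamma)\zeta^{\mp1}x-y+\gamma h\\\pm(\tau-\gamma)u+\gamma(k-k_*)\end{pmatrix}.$$

At $X_*$, the squared distance from $g_0$ to $s_j$ equals a constant minus $2\langle x_*,h_*\rangle\cos((2j-1)\alpha)$. Since $h_*\sin\alpha\to w$ as $N\to\infty$, we have $\langle x_*,h_*\rangle>0$ for large $N$. The nearest predictions to $g_0$ are then exactly $s_0$ and $s_1$. Near $X_*$, the nearer of the two is decided by the sign of
$$\begin{aligned}D&=\tfrac14\big(\|z_--(h,k)\|^2-\|z_+-(h,k)\|^2\big)\\&=\sin\alpha\,\big(\langle\operatorname{Im}x,\operatorname{Re}h\rangle-\langle\operatorname{Re}x,\operatorname{Im}h\rangle\big)+uk.\end{aligned}$$
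When $\pm D>0$, the assignment $\pi_\pm$ gives every guiding vector its unique nearest prediction. It is therefore the unique optimum for both costs.

**Step 3: the cycle.** Put $\mathcal R(x,u,h,k)=(\bar x,-u,\bar h,k)$. The symmetry requirements of Lemma B.1 follow from the formulas above.

Our definitions give $y+\beta h_*=(H+\beta)x_*/\cos\alpha$. Together with the definition of $y$, this yields $\bar F(X_*)=0$. On the fixed space, with coordinates $(\operatorname{Re}x,\operatorname{Re}h,k)$, the derivative of $\bar F$ has determinant
$$\gamma\det\big((\gamma+\beta\cos^2\alpha)H+\beta\gamma\sin^2\alpha\,I\big).$$
This is nonzero for large $N$, because $H$ is invertible.

In the remaining coordinates $(\operatorname{Im}x,u,\operatorname{Im}h)$,
$$\nabla D(X_*)=(h_*\sin\alpha,\ k_*,\ -w),\qquad F_+(X_*)=\Big(-\frac{\Gamma w-\xi}{\cos\alpha},\ -\Gamma k_*,\ \xi\Big).$$
As $N\to\infty$, the product $\langle\nabla D,KF_+\rangle$ at $X_*$ tends to the negative of the left side of (14). So both hypotheses of Lemma B.1 hold for a large fixed $N$. This choice does not depend on $\tau$.

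**Step 4: the loss.** In a real orthonormal eigenbasis, $\frac12\langle x,Hx\rangle-\langle y,x\rangle$ is a sum of four univariate quadratics. Keep each on the interval $[-2\|x_*\|,2\|x_*\|]$. Beyond each endpoint, bring its derivative linearly to zero with slope $\pm L/2$, and then keep the function constant. After adding a constant, the sum is a bounded function $\varphi\ge0$. Its gradient is bounded and $L'$-Lipschitz for some $L'<L$.

Let $\kappa=\gamma k_*$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-\frac12,\frac12]$ and equals $1$ near $0$. Define
$$l(x,u)=\frac{(\tau u-\kappa)^2}{2\tau}+\chi(\tau u/\kappa)\,\varphi(x).$$
This function satisfies (15) and has minimum $0$. Its gradient is Lipschitz with constant $L'+O(\tau)$, which is at most $L$ for small $\tau$.

On the slab $|\tau u|\le\kappa/2$, the function $l$ is bounded, and $|\partial_ul|\ge\kappa/2-O(\tau)\ge\kappa/4$ for small $\tau$. Outside the slab, $\|\nabla l\|^2=2\tau l$. Hence $l$ satisfies the PL condition for some $\mu>0$.

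Finally, $l\ge\kappa^2/(2\tau)$ at $u=0$. The orbits from Lemma B.1 tend to $X_*$, so their excess loss is bounded away from zero. $\square$

Steps 2 and 3 also apply to ordinary squared losses, with $H=LI$ and $\tau=L$. By (13), these already cycle if $\gamma<L$ or $(\gamma-L)a_+>4\Gamma b_-$.

### B.3 Proof of Theorem 5.2

**Step 1: a polygon.** Identify $\mathbb R^2$ with $\mathbb C$. Put $s_0^*=-1$, and place $s_1^*,\dots,s_{N-1}^*$ on the unit circle at equally spaced angles from $-\delta$ to $\delta$. Define
$$m_j=\frac{s_j^*+s_{j+1}^*}2,\qquad h_j=\frac{s_{j+1}^*-s_j^*}2,\qquad u_j=\frac{h_j}{|h_j|}.$$
As $\delta\to0$, we have $\sum_j|h_j|\to2$ and $\|h\|\to\sqrt2$. Fix a small $\delta>0$ with $\sum_j|h_j|<2\|h\|$.

Let $W$ be the reflection of $\mathbb R^{2N}$ with normal vector $h/\|h\|-u/\sqrt N$. Put $B=I-2W/\sqrt N$, which is positive definite because $N\ge5$. Since $Wh=\|h\|u/\sqrt N$,
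$$\langle u,Bh\rangle=\sum_j|h_j|-2\|h\|<0.\tag{16}$$
As $N$ is odd, the equations $y_j+y_{j-1}=2s_j^*$ have a unique solution. These $y_j$ are the targets. Put
$$g_j^*=m_j+\frac\mu\gamma(y_j-m_j),\qquad X_*=(s^*,g^*).$$

**Step 2: the assignments.** Each side of the polygon subtends an arc shorter than a semicircle. So the nearest vertices to $m_j$ are exactly $s_j^*$ and $s_{j+1}^*$. The only permutations with $\pi(j)\in\{j,j+1\}$ for all $j$ are $\pi_\pm$. Every other assignment is therefore strictly worse at $(s^*,m)$, and also near $X_*$ when $\mu$ is small. The choice between $\pi_\pm$ is given by the sign of
$$D(s,g)=\frac12\sum_j\big(|s_{j+1}-g_j|-|s_j-g_j|\big).$$

**Step 3: the cycle.** Let $F_\pm$ be the GC signals on $(s,g)$ under $\pi_\pm$, and put $K=I\oplus B$. Define
$$\mathcal R(s,g)_j=(\bar s_{-j},\ \bar g_{-j-1}).$$
The polygon is symmetric under conjugation, and uniqueness gives $\bar y_{-j-1}=y_j$. Hence $\mathcal RX_*=X_*$, $F_-=\mathcal RF_+\mathcal R$ and $D\circ\mathcal R=-D$. The action of $\mathcal R$ on guiding vectors negates both $h$ and $u$, so it commutes with $B$.

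The average field is
$$\bar F(s,g)_j=\Big(\mu(s_j-s_j^*),\ (\mu-\gamma)\frac{s_j+s_{j+1}}2-\mu y_j+\gamma g_j\Big).$$
It vanishes at $X_*$, and its derivative is block triangular and invertible. Moreover,
$$F_+(X_*)=\big(\mu(s^*-y),\ (\gamma-\mu)h\big),\qquad\nabla_gD(s^*,m)=-u.$$
As $\mu\to0$, the product $\langle\nabla D(X_*),KF_+(X_*)\rangle$ therefore tends to $-\gamma\langle u,Bh\rangle$, which is positive by (16). Lemma B.1 applies for every sufficiently small fixed $\mu>0$.

The excess loss at $X_*$ is the same under $\pi_+$ and $\pi_-$. It is positive, since $s^*=y$ would force all vertices to coincide. Hence the problem cycles. $\square$
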